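\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{claimcr}{Claim CR}

\newcommand{\NR}{\ensuremath{\texttt{NR}(q)}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\legs}{\mathcal{L}}

\title{Coach Reservation in Random Order:\\ A Counterexample and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A train with $m$ identical coaches covers $d$ legs. Groups that each fill at most a fraction $\delta<1$ of a coach request seats in random order. Cardonha and Raghunathan state that their policy \NR, with $q=1/(2-\delta)$, has asymptotic competitive ratio $1-\ln(2-\delta)/(1-\delta)$ for every $d$. We show that this statement is false, so it cannot be proved at full strength. It fails on two legs when $m=1$ and $\delta=0.51$, and for any fixed $m$ and $\delta$ the true ratio tends to zero as $d$ grows. We give a one-page proof of a corrected statement. If the policy breaks ties independently of the arrival order, it attains the announced ratio, for every number of requests, whenever $\delta(\ln(2d)+1/m)\le 0.214$. This covers the Shinkansen parameters $d=4$, $m=16$, $\delta=0.06$, where our guarantee is $0.391$ and the announced one is $0.295$. The constant $0.214$ is nearly best possible: for one coach and $\delta=1/K$ with $K$ a large integer, the announced ratio fails once $\delta\ln d\ge 0.216$.
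\end{abstract}

\section{Introduction}

In the coach reservation problem (CRP), groups of passengers ask for seats on a single train. The operator must answer each request at once, and an accepted group stays together in one coach for its whole itinerary. \citet{CR} introduced an online model of this problem, motivated by the Tokaido Shinkansen line. Their main result concerns a policy \NR{} for requests that arrive in random order. It is expressed through $\delta$, the largest fraction of a coach that one group can fill.

\begin{claimcr}[\citealp{CR}, Theorem 1]
Let $q=1/(2-\delta)$. For any numbers of legs and coaches, the competitive ratio of \NR{} is, as the number of requests grows, at least
\[
\rho(\delta):=1-\frac{\ln(2-\delta)}{1-\delta}.
\]
\end{claimcr}

The goal of this article is a simple proof of this guarantee. That goal cannot be met in full, because Claim CR is false. We therefore add a hypothesis on the number of legs, prove the guarantee under it, and show that such a hypothesis is needed.

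\subsection{Technical Background and Challenges}

The original argument has two gaps. Both appear only when there is more than one leg.

First, Remark 1 of \citet{CR} asserts that a request fits in some coach if every leg is at most a fraction $1-\delta$ full. However, different coaches can be full on different legs. Take three coaches, three legs, and groups that each fill $\delta=1/3$ of a coach. Send three groups on each of the itineraries $\{1\}$, $\{3\}$, $\{1,2\}$, $\{2,3\}$, in this order, placing each group in the first coach where it fits. Every leg is now two thirds full, yet no coach can take a group travelling on all three legs.

Second, their Lemma 2 bounds the expected load of each fixed leg and then applies that bound to the most loaded leg. The expectation of a maximum can be much larger than the maximum of the expectations. Our counterexample exploits this gap.

\subsection{Contributions of this work}

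Throughout, the $m$ coaches are identical, the line has $d$ legs, $0<\delta<1$, $q=1/(2-\delta)$, and ties in the policy's linear programs are broken independently of the arrival order.

Theorem~\ref{thm:main} shows that, for every number of requests, the competitive ratio of \NR{} is at least
\begin{equation}\label{eq:G}
G(\delta,m,d):=\frac{1}{2-\delta}\left(\frac{2\,(2d)^{-\delta}}{1+\delta/m}-1\right).
\end{equation}
This exceeds $\rho(\delta)$ whenever $\delta(\ln(2d)+1/m)\le0.214$ (Corollary~\ref{cor:main}). The proof rests on one observation: a request that fits nowhere leaves a trace consisting of one heavily loaded leg per coach, in disjoint periods of time. There are $d^m$ sequences of legs, and Markov's inequality handles each of them. The argument needs no limit in the number of requests and no assumption on the length of the sampling phase. Its only integral is that of a power.

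Theorem~\ref{thm:limit} computes the limiting performance of \NR{} on one family of instances. This refutes Claim CR. It also shows that, for one coach and small $\delta$, the constant $0.214$ cannot be raised to $0.216$ (Corollary~\ref{cor:false}). We do not determine the exact range of validity of Claim CR for several coaches or for moderate $\delta$.

\section{Literature Review}

Solving a linear program on the requests seen so far and rounding the variable of the newest one is the method of \citet{KRTV}. We take from them Lemma~\ref{lem:value}, the device of revealing the arrival order backward, and the use of exponential moments to control the load of a constraint. Their results for packing linear programs already show that the natural comparison is between $\ln d$ and $1/\delta$.

The closest algorithm is that of \citet{NR} for the vector multiple knapsack problem. It combines this method with First Fit and has ratio $1/(4d+2)$ for $m\ge2$ bins and items of any size. The policy \NR{} is their algorithm with a different sampling length. Their Lemma 5 compares the loads of consecutive bins. Our Lemma~\ref{lem:trace} is a variant of this standard First Fit reasoning that also records when the load arrived. Combining it with an exponential moment is what keeps our bound from deteriorating as $m$ grows. In one dimension, \citet{KK} obtain the ratio $1-\ln2$, the limit of $\rho(\delta)$ as $\delta\to0$, when each bin may be overfilled by one item.

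Known lower bounds also point against Claim CR. \citet{IW} rule out a constant ratio for selecting disjoint intervals in random order, and \citet{CMT} extend that bound to any fixed capacity in a model with known value distributions. Our counterexample is more elementary, because it only has to defeat one policy. It sets cheap one-leg requests against a valuable request for the whole line, a conflict familiar from posted pricing \citep{FGL}. None of our proofs relies on a result from these papers.

\section{Problem Description and Notation}

The line is a path with leg set $\legs$, where $|\legs|=d$. Each of the coaches $1,\dots,m$ has capacity $1$ on every leg. A request $r$ has a size $w_r\in(0,\delta]$, a fare $p_r\ge0$, and an itinerary $\legs_r\subseteq\legs$ of consecutive legs. An assignment plan puts some of the requests into coaches without exceeding the capacity of any coach on any leg. We write $\OPT$ for the largest total fare of a plan.

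An adversary chooses a set $\R$ of $n$ requests, and the policy knows $n$. The requests arrive in a uniformly random order $r_1,\dots,r_n$, and $\R_k:=\{r_1,\dots,r_k\}$. A policy with revenue $P$ has competitive ratio at least $\alpha$ if $\E[P]\ge\alpha\,\OPT$ on every instance. We abbreviate
\[
q:=\frac1{2-\delta},\qquad a:=\lfloor qn\rfloor+1,\qquad b:=\frac m\delta,\qquad \beta:=\frac{1-\delta}{\delta}.
\]

\section{CRP in the Random Order Model}

\subsection{Description of the Algorithm}

For $S\subseteq\R$, consider the linear program
\[
\LP(S):=\max\Bigl\{\sum_{r\in S}p_ry_r\ :\ \sum_{r\in S:\,l\in\legs_r}w_ry_r\le m\ \text{ for all } l\in\legs,\quad y\in[0,1]^S\Bigr\}.
\]
It is equivalent to the relaxation of \citet{CR}, which has one variable $x_{r,c}$ per request and coach: take $y_r=\sum_cx_{r,c}$ in one direction and $x_{r,c}=y_r/m$ in the other.

Let $y^S$ be an optimal solution that depends only on the set $S$. This convention is implicit in the original analysis, and it is needed: if all requests are identical and $n$ is large, a solver that favors early arrivals accepts nobody. To enforce it, give each request an independent random label, sort by label before solving, and condition on the labels.

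The policy \NR{} has two phases.
\begin{enumerate}
\item \emph{Sampling.} Reject $r_1,\dots,r_{a-1}$.
\item \emph{Packing.} At each step $k\ge a$, draw $z_k$ uniformly from $[0,1]$, and call $r_k$ \emph{selected} if $z_k\le y^{\R_k}_{r_k}$. Assign a selected request to the lowest-numbered coach in which it fits, if there is one. Reject it otherwise, and reject all unselected requests.
\end{enumerate}
We call $r_k$ \emph{blocked} if it fits in no coach when it arrives.

\subsection{Analysis of \NR}

For $k\ge a$, let $X_{k,l}:=w_{r_k}/\delta$ if $r_k$ is selected and uses leg $l$, and $X_{k,l}:=0$ otherwise. Thus $X_{k,l}\in[0,1]$. Let $\F_k$ be generated by the pairs $(r_j,z_j)$ with $j>k$. It determines $\R_k$, and it determines which of the later requests are selected. Given $\F_k$, the request $r_k$ is uniform on $\R_k$, so
\begin{equation}\label{eq:rate}
\E[X_{k,l}\mid\F_k]=\frac1{k\delta}\sum_{r\in\R_k:\,l\in\legs_r}w_r\,y^{\R_k}_r\le\frac bk .
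\end{equation}

Lemma~\ref{lem:trace} describes what must have happened before a request is blocked. It replaces the pigeonhole step of the original argument.

\begin{lemma}[Trace of a blocked request]\label{lem:trace}
If $r_i$ is blocked, there are steps $a\le k_1<\dots<k_m<k_{m+1}=i$ and legs $l_1,\dots,l_m$ such that
\begin{equation}\label{eq:trace}
\sum_{k_c\le k<k_{c+1}}X_{k,l_c}>\beta\qquad\text{for } c=1,\dots,m .
\end{equation}
\end{lemma}

\begin{proof}
We work downward from $c=m$, maintaining that the request of step $k_{c+1}$ did not fit in coach $c$. At that step, coach $c$ had load above $1-\delta$ on some leg $l_c$ of this request. Let $k_c$ be the first step at which coach $c$ received a request using $l_c$. All of that load arrived during $[k_c,k_{c+1})$, which gives \eqref{eq:trace}. If $c>1$, the request of step $k_c$ did not fit in coach $c-1$, because it was placed in coach $c$.
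\end{proof}

Lemma~\ref{lem:value} is the standard bound on the value of a step. Let $V_i:=p_{r_i}$ if $r_i$ is selected, and $V_i:=0$ otherwise.

\begin{lemma}[Value of a selection]\label{lem:value}
For $a\le i\le n$, we have $\E[V_i]\ge\OPT/n$.
\end{lemma}

\begin{proof}
Since $r_i$ is uniform on $\R_i$, we have $\E[V_i]=\E[\LP(\R_i)]/i$. The requests of an optimal plan that lie in $\R_i$ form a feasible solution of expected value $(i/n)\OPT$.
\end{proof}

Lemma~\ref{lem:block} shows that a trace is unlikely early in the packing phase.

\begin{lemma}[Probability of blocking]\label{lem:block}
For $a\le i\le n$, we have $\Pr[r_i\text{ is blocked}\mid\F_{i-1}]\le d^m\,2^{-m\beta}\,(i/a)^b$.
\end{lemma}

\begin{proof}
Fix legs $l_1,\dots,l_m$. Read the steps backward, $k=i-1,\dots,a$, in stages $c=m,\dots,1$. A step $k$ read in stage $c$ scores $X_{k,l_c}$. A stage $c>1$ ends as soon as its own scores add up to more than $\beta$, and stage $1$ lasts until the steps run out. Let $Z$ be the total score.

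The stage in which step $k$ is read, and all scores read before it, are determined by $\F_k$. Hence \eqref{eq:rate}, the inequality $2^x\le1+x$ on $[0,1]$, and Bernoulli's inequality give
\[
\E[2^Z\mid\F_{i-1}]\le\prod_{k=a}^{i-1}\Bigl(1+\frac bk\Bigr)\le\prod_{k=a}^{i-1}\Bigl(1+\frac1k\Bigr)^b=\Bigl(\frac ia\Bigr)^b .
\]
By Markov's inequality, $Z>m\beta$ has conditional probability at most $2^{-m\beta}(i/a)^b$.

Now suppose that $r_i$ is blocked, and use the legs of Lemma~\ref{lem:trace}. By downward induction on $c$, stage $c$ starts at a step $k\ge k_{c+1}-1$, so by \eqref{eq:trace} it has scored more than $\beta$ by the time step $k_c$ has been read. Thus $Z>m\beta$ for this sequence of legs. A union bound over the $d^m$ sequences completes the proof.
\end{proof}

Theorem~\ref{thm:main} sums these estimates over the packing phase.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $q=1/(2-\delta)$, and let ties be broken independently of the arrival order. For all $n,m,d\ge1$, the revenue of \NR{} satisfies $\E[P]\ge G(\delta,m,d)\,\OPT$, with $G$ as in \eqref{eq:G}.
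\end{theorem}

\begin{proof}
Put $\tau:=2q(2d)^{-\delta}$, so that $d^m2^{-m\beta}=(q/\tau)^b$ and $\tau\le2^{1-\delta}/(2-\delta)\le1$. The function $f(t):=\max\{0,\,1-(t/\tau)^b\}$ is nonincreasing on $[0,\infty)$ and takes values in $[0,1]$.

For $i=a+j$, we have $qi/a\le q+j/n$ because $a>qn$. By Lemma~\ref{lem:block}, given $\F_{i-1}$, request $r_i$ fits in some coach with probability at least $f(q+j/n)$. Since $\F_{i-1}$ determines $V_i$, Lemma~\ref{lem:value} shows that step $i$ earns at least $f(q+j/n)\,\OPT/n$ in expectation. The packing phase has at least $(1-q)n$ steps, so for $\OPT>0$,
\[
\frac{\E[P]}{\OPT}\ge\frac1n\sum_{j=0}^{n-a}f\Bigl(q+\frac jn\Bigr)\ge\int_q^1f(t)\,dt\ge\int_0^1f(t)\,dt-q=\frac{\tau}{1+1/b}-q=G(\delta,m,d).\qedhere
\]
\end{proof}

\begin{corollary}[Corrected form of Claim CR]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, suppose that
\begin{equation}\label{eq:cond}
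\delta\Bigl(\ln(2d)+\frac1m\Bigr)\le0.214 .
\end{equation}
Then \NR{} has competitive ratio at least $\rho(\delta)$, for every $n$.
\end{corollary}

\begin{proof}
Since $1+\delta/m\le e^{\delta/m}$ and $q\ge1/2$, we have $G\ge e^{-0.214}-1/2>0.307>1-\ln2$. Moreover, $1-\ln2\ge\rho(\delta)$ because $2^{1-\delta}\le2-\delta$.
\end{proof}

A guarantee that ignores the length of the line does survive if the itineraries are short.

\begin{remark}[Short itineraries]
If no itinerary has more than $h$ legs, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold with $2h-1$ in place of $d$. Indeed, in the proof of Lemma~\ref{lem:trace}, leg $l_m$ lies on the itinerary of $r_i$, and both $l_c$ and $l_{c+1}$ lie on that of $r_{k_{c+1}}$. Given $r_i$, the union bound in Lemma~\ref{lem:block} therefore needs at most $h(2h-1)^{m-1}$ sequences.
\end{remark}

\subsection{Dependence on the Number of Legs}

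This subsection shows that a hypothesis such as \eqref{eq:cond} cannot be avoided. Nothing here is used in the proof above.

\begin{theorem}\label{thm:limit}
Fix $m\ge1$, $d\ge2$ and $0<\delta<1$, and let $q=1/(2-\delta)$ and $K:=\lfloor1/\delta\rfloor$. There are instances with $n\to\infty$, in which every request has size $\delta$, such that the revenue of \NR{} satisfies
\[
\frac{\E[P]}{\OPT}\ \longrightarrow\ U:=\int_q^1\Pr\bigl[\Poi\bigl(b\ln(t/q)\bigr)<mK\bigr]^d\,dt .
\]
\end{theorem}

\begin{proof}
Let $n=dN+1$. Each leg has $N$ \emph{local} requests, which use only that leg and pay $1$. One further request $r^*$ uses all legs and pays $n$. A plan contains at most $dmK$ local requests, so
\[
\E[P]/\OPT=\Pr[r^*\text{ is assigned}]+O(1/n).
\]
Every optimal solution on a set containing $r^*$ has $y_{r^*}=1$. Otherwise, raising $y_{r^*}$ by a small $\varepsilon$ would gain $n\varepsilon$ and displace local fares of at most $d\varepsilon<n\varepsilon$.

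Fix $t\in(q,1)$ and condition on $r^*$ arriving at step $i=\lceil tn\rceil$. Before that step, the selected requests of each leg fill the coaches in order, $K$ to a coach. Hence $r^*$ is assigned exactly when $Y_l:=\sum_{k=a}^{i-1}X_{k,l}<mK$ for every leg $l$.

Call a step $k\in[a,i)$ \emph{regular} if $\R_k$ contains at least $b$ local requests of every leg. This property is determined by $\F_k$. All these steps are regular with probability $1-o(1)$, because $\R_a$ is a uniform sample of about $qn$ local requests. At a regular step, every capacity constraint of $\LP(\R_k)$ is tight at the optimum, so \eqref{eq:rate} is an equality. That is, given $\F_k$, the step selects a request of leg $l$ with probability $b/k$, and these $d$ outcomes are mutually exclusive.

For large $n$, redraw the outcome of each irregular step afresh with the same probabilities. This changes $(Y_l)_l$ with probability $o(1)$ and makes the steps independent. The generating function of the modified counts is
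\[
\prod_{k=a}^{i-1}\Bigl(1+\frac bk\sum_{l}(u_l-1)\Bigr)\ \longrightarrow\ \prod_l\exp\bigl(b\ln(t/q)\,(u_l-1)\bigr).
\]
So the $Y_l$ converge to independent Poisson variables of mean $b\ln(t/q)$. Finally, the arrival step of $r^*$ is uniform, and $r^*$ is rejected during sampling. Bounded convergence in $t$ gives the result.
\end{proof}

\begin{corollary}[Failure of Claim CR]\label{cor:false}
We have $U<\rho(\delta)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The parameters $m$ and $\delta$ are arbitrary and $d$ is large enough. In fact, $U\to0$ as $d\to\infty$.
\item[(b)] $m=1$, $d=2$ and $\delta=0.51$.
\item[(c)] $m=1$, $\delta=1/K$ for a sufficiently large integer $K$, and $\delta\ln d\ge0.216$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For each $t>q$, the probability in the integrand is less than $1$ and does not depend on $d$. Apply bounded convergence, and note that $\rho(\delta)>0$.

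(b) Here $K=1$, and the integrand is $(q/t)^{2/\delta}$. Hence
\[
U=\frac{q\,(1-q^{2/\delta-1})}{2/\delta-1}<0.159,\qquad\text{whereas}\qquad\rho(0.51)>0.186 .
\]

(c) Let $\mu:=0.4783$, so that $\mu-1-\ln\mu<0.2159$. For $t\ge qe^{\mu}$, the bound $K!\le e\sqrt K\,(K/e)^K$ gives
\[
\Pr[\Poi(K\ln(t/q))\ge K]\ \ge\ \Pr[\Poi(K\mu)=K]\ \ge\ \frac{e^{-0.2159K}}{e\sqrt K}.
\]
Since $d\ge e^{0.216K}$, the integrand tends to $0$ uniformly for these $t$ as $K\to\infty$. Therefore $\limsup U\le(e^\mu-1)/2<0.3067$, while $\rho(1/K)\to1-\ln2>0.3068$.
\end{proof}

\begin{remark}[The model with arrival rates]
Theorem 2 of \citet{CR} concerns a different policy, for known arrival rates, and we do not repair it. It also fails as printed. Take one leg, one coach of $100$ seats, and at least $17$ requests, each for six seats at fare $1$. Their fluid benchmark equals $100/6$, and no policy earns more than $16$. The ratio is thus at most $0.96$, whereas the stated bound exceeds $1-e^{-48}$.
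\end{remark}

\section{Numerical Study}

Table~\ref{tab:values} evaluates Theorem~\ref{thm:main} at the Shinkansen value $\delta=0.06$, for which $\rho(\delta)\approx0.2950$. With the four legs and sixteen coaches of \citet{CR}, the guarantee is $0.391$. Since $G$ increases with $m$ and decreases with $d$, the announced ratio holds for up to $10$ legs with any number of coaches. With at least sixteen coaches, it holds for up to $25$ legs.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 & $d=4$ & $d=10$ & $d=16$ & $d=25$\\ \hline
$m=1$ & 0.343 & 0.297 & 0.274 & 0.253\\
$m=16$ & 0.391 & 0.342 & 0.318 & 0.296
\end{tabular}
\caption{The guarantee $G(0.06,m,d)$, rounded down.}
\label{tab:values}
\end{table}

\section{Conclusions and Future Work}

The ratio $\rho(\delta)$ does not hold for \NR{} on lines of arbitrary length. It does hold under condition \eqref{eq:cond}, which includes the parameters that motivated it, and the proof needs only the trace left by First Fit and Markov's inequality. For one coach and small $\delta$, the critical value of $\delta\ln d$ lies between $0.214$ and $0.216$.

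The main question we leave open concerns trains with many coaches. Our sufficient condition improves only slightly as $m$ grows, while our counterexample has to sell out a leg in all $m$ coaches. It would be interesting to know whether, for small $\delta$, the announced ratio persists on a path until $\ln d$ is of order $m/\delta$.

\end{document}
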